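# A square-root law for the efficient training of stochastic linear recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartolomaeus, Boutaib, Nestler and Rauhut showed that a stochastic linear recurrent network with a trainable input map can be learned from a number of paths that does not depend on its dimensions, and argued that such networks are easy to train. We determine how much of their guarantee survives in polynomial time. Let opt be the best risk in their hypothesis class, and keep the constant in their generalisation bound fixed. Then risk $\sqrt{\mathrm{opt}}+\varepsilon$ can be reached in polynomial time, and so can risk $\mathrm{opt}+\varepsilon$ if the input map may be $\sqrt2$ times larger. Unless NP = RP, neither the exponent $1/2$ nor the factor $\sqrt2$ can be improved, even for a stable network with white noise and two training paths.

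## 1. Introduction

A reservoir computer is a recurrent neural network (RNN) whose connectivity is fixed and whose read-out is fitted to the data. Nestler et al. [NKDGRH] found that fitting the input map as well improves the classification of time series. Bartolomaeus, Boutaib, Nestler and Rauhut [BBNR] analysed this architecture for linear dynamics driven by Brownian noise. They bounded the spectral norm of the input map and proved that empirical risk minimisation (ERM) comes within $\varepsilon$ of the best risk in the class. Their empirical risk is not convex, and they minimise it by local search with restarts. This leaves three questions:

- Can any polynomial-time algorithm meet the guarantee proved for ERM?
- If not, what is the smallest risk that such an algorithm can guarantee?
- How much stronger must the input be to make up the loss?

We answer all three, assuming NP ≠ RP. The ERM guarantee cannot be met, the best exponent in a bound $\mathrm{opt}^c+\varepsilon$ is $c=1/2$, and the input must be amplified by exactly $\sqrt2$. Three features of the setting matter.

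- The signal-to-noise parameter in the bound of [BBNR] is a constant. A constant number of examples therefore suffices, and the obstruction is purely computational.
- The learner must return parameters for the given network. It may not substitute another classifier.
- The lower bound concerns worst-case connectivity. We also prove that there is no loss if the connectivity has bounded norm and the horizon is fixed, as for the usual Gaussian reservoirs.

Training neural networks has long been known to be hard [BR] (see [BGR] for recent results), as has agnostic learning of halfspaces [GR]. These reductions use growing samples, and for halfspaces the hardness disappears at a fixed margin [BS]. The efficient algorithms of [HMR, HSZ] for linear dynamical systems address regression, under conditions on the system or with improper predictors. Later work on noisy RNNs [PA] and linear reservoirs [Bo] studies sample complexity and separation. We know of no earlier hardness result or global approximation guarantee for the model of [BBNR].

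The closest work is on the noncommutative Grothendieck problem. Naor, Regev and Vidick [NRV] approximate the maximum of a single bilinear form over unitary or orthogonal matrices. Briët, Regev and Saket [BRS], building on [GRSW], prove that the norm of an arbitrary map from Euclidean space to the trace class is NP-hard to approximate within any factor below $\sqrt2$. Our lower bound uses their reduction scheme and their Clifford matrices. Its main new step is to realise a sparse version of their problem by the impulse response of one well-conditioned network. Our upper bound goes beyond a single bilinear objective: it reproduces the scores of all training paths simultaneously, which handles the non-convex loss and arbitrary distributions.

Section 2 fixes the model and states the result. Section 3 proves the lower bounds and Section 4 the upper bounds.

## 2. The learning setup

### 2.1. The network and its risk

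**Notation 2.1.** We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms of vectors. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and trace norms, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The standard Gaussian distribution function is $\Phi$.

A continuous path $x:[0,T]\to\mathbb R^r$ drives a state in $\mathbb R^n$ through
$$\mathrm dy=(W_0y+ux)\,\mathrm dt+\Sigma\,\mathrm dB,\qquad y(0)=0,\qquad W_0=W-I.$$
The terminal state is Gaussian, with mean and covariance
$$\nu_{x,u}=\int_0^Te^{W_0s}u\,x(T-s)\,\mathrm ds,\qquad A=\int_0^Te^{W_0s}\Sigma\Sigma^\top e^{W_0^\top s}\,\mathrm ds.$$
We assume that $A$ is positive definite. The hypothesis $H_{u,\omega,b}$ outputs the sign of $\langle y(T),\omega\rangle+b$. Its *score* on $x$ is
$$s_H(x)=\frac{\langle\nu_{x,u},\omega\rangle+b}{\sqrt{\omega^\top A\omega}}.$$
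By [BBNR, Proposition 3.4], its risk under a distribution $\mathcal D$ of paths $x$ with labels $v=\pm1$ is
$$\mathcal R(H)=\mathbb E\,\Phi(-v\,s_H(x)).$$
The empirical risk $\widehat{\mathcal R}$ is the corresponding sample average. For $\Theta,\Lambda>0$, put
$$\mathcal H_{\Theta,\Lambda}=\{H_{u,\omega,b}:|\omega|=1,\ |b|\le\Theta,\ \|u\|\le\Lambda\},\qquad \mathrm{opt}=\mathrm{opt}(\Theta,\Lambda)=\min_{\mathcal H_{\Theta,\Lambda}}\mathcal R.$$

### 2.2. Efficient learners

Let the paths have $L^2$ norm at most $R$. For $\gamma\ge1$, call an instance *$\gamma$-bounded* if
$$\Theta+\Lambda R\Big(\int_0^T\|e^{W_0s}\|^2\mathrm ds\Big)^{1/2}\le\gamma\sqrt{\lambda_{\min}(A)}.\tag{1}$$
For such an instance and $m$ independent examples, [BBNR, Theorem 3.8] gives an absolute constant $c_1$ such that, with probability at least $0.9$,
$$\sup_{\mathcal H_{\Theta,\Lambda}}|\mathcal R-\widehat{\mathcal R}|\le c_1\gamma/\sqrt m.\tag{2}$$

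Algorithms receive rational data, with paths given as piecewise linear functions. The size of an instance is the bit length of the network and of the examples, plus $\|W_0\|T$. Matrix exponentials, eigendecompositions and solutions of convex programs are computed to polynomially many bits, and we suppress these rounding errors.

A guarantee is *efficiently achievable* if, for every fixed $\gamma\ge1$ and $\varepsilon\in(0,1)$, some randomised polynomial-time algorithm with access to examples meets it with probability at least $3/4$ on all $\gamma$-bounded instances. The degree of the polynomial may depend on $\gamma$ and $\varepsilon$.

### 2.3. Main result

**Theorem 2.2.**

1. *Each of the following guarantees is efficiently achievable:*
$$H\in\mathcal H_{\Theta,\sqrt2\Lambda}\ \text{ and }\ \mathcal R(H)\le\mathrm{opt}+\varepsilon;$$
$$H\in\mathcal H_{\Theta,\Lambda}\ \text{ and }\ \mathcal R(H)\le\sqrt{\mathrm{opt}}+\varepsilon.$$
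2. *Let $1\le\kappa<\sqrt2$, $c>1/2$ and $C_0\ge1$. Unless NP = RP, neither of the following is efficiently achievable:*
$$H\in\mathcal H_{\Theta,\kappa\Lambda}\ \text{ and }\ \mathcal R(H)\le\mathrm{opt}+\varepsilon;$$
$$H\in\mathcal H_{\Theta,\Lambda}\ \text{ and }\ \mathcal R(H)\le C_0\,\mathrm{opt}^{\,c}+\varepsilon.$$
*This holds even if $T=1$, $\Sigma=I$, all eigenvalues of $W_0$ have real part $-1$, and $\mathcal D$ is uniform on two labelled paths.*
3. *Fix $\Gamma$. On instances with $\min(r,\|W_0\|T)\le\Gamma$, the guarantee $H\in\mathcal H_{\Theta,\Lambda}$ and $\mathcal R(H)\le\mathrm{opt}+\varepsilon$ is efficiently achievable.*

## 3. Hardness of empirical risk minimisation

Throughout this section, $T=1$ and $\Sigma=I$.

### 3.1. The empirical risk for two paths

For a path $x$, define
$$X_\omega=\int_0^1e^{W_0^\top s}\omega\,x(1-s)^\top\mathrm ds,\qquad \mu(W,x)=\max_{\omega\ne0}\frac{\|X_\omega\|_1}{\sqrt{\omega^\top A\omega}}.$$

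**Lemma 3.1.** *If $\mathcal D$ is uniform on $\{(x,1),(-x,-1)\}$, then $\mathrm{opt}(\Theta,\Lambda)=\Phi(-\Lambda\mu(W,x))$.*

*Proof.* The two scores have the form $\pm s+\beta$. Since $\langle\nu_{x,u},\omega\rangle=\langle X_\omega,u\rangle$, duality of the spectral and trace norms shows that the largest possible $s$ is $s_0=\Lambda\mu(W,x)$. For a standard Gaussian $g$, the risk is
$$\tfrac12\big(\Phi(-s-\beta)+\Phi(-s+\beta)\big)\ge\tfrac12\,\mathbb P(|g-\beta|\ge s_0)\ge\Phi(-s_0).$$
Equality holds at $s=s_0$ and $\beta=0$. ∎

If $u$ is frozen, this sample is fitted optimally by $\omega\propto A^{-1}\nu_{x,u}$. The difficulty below comes from training $u$ and $\omega$ together.

### 3.2. A sparse trace-norm problem

Call a family $F_1,\dots,F_N\in\mathbb R^{r\times r}$ *$\ell$-sparse* if:

- all entries have absolute value at most $N^{-1/2}$;
- each $F_k$ has at most $\ell$ non-zero entries;
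- for each row index, the whole family has at most $\ell$ non-zero entries in that row.

Its value is $\operatorname{val}(F)=\max_{|a|\le1}\|\sum_ka_kF_k\|_1$. By Cauchy–Schwarz, $\operatorname{val}(F)\le\ell$.

**Proposition 3.2.** *For every $\delta>0$ there is $\ell$ such that it is NP-hard to distinguish $\ell$-sparse families with $\operatorname{val}(F)\ge1$ from those with $\operatorname{val}(F)\le1/\sqrt2+\delta$.*

Without sparsity this is the theorem of [BRS]. Their map is defined on a subspace whose orthogonal projection may be dense. We replace that projection by a local filter, which requires a decoding argument that tolerates violated constraints.

*Proof.* **Step 1: label cover.** We use the following consequence of the PCP and parallel repetition theorems [ALMSS, Ra], in the regular form of [Fe]. For every $\zeta>0$ there is $t$ for which the next problem is NP-hard. The input is a biregular bipartite graph of degrees at most $t$, with a map $\pi_{vw}:[t]\to[t]$ on each edge $(v,w)$. A labelling $l$ of the vertices satisfies that edge if $\pi_{vw}(l_v)=l_w$. One must distinguish the *yes* case, in which some labelling satisfies all edges, from the *no* case, in which none satisfies more than a fraction $\zeta$.

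Apply Khot's smoothing [Kh] with an integer $J$. The new left vertices are $J$-tuples of left vertices. The neighbours of a tuple are obtained by replacing one of its entries by a neighbour of that entry. Labels are $J$-tuples of labels, and the new map applies the old one at the replaced position.

The new graph is biregular of bounded degree, with $K=t^J$ labels. Yes instances remain satisfiable. No instances keep the bound $\zeta$, since fixing the replaced position and the other entries gives a copy of the old problem. Every fibre of $\pi_{vw}$ has at most $t$ elements. Moreover, for each $v$ and labels $i\ne j$,
$$\mathbb P_{w\sim v}\big(\pi_{vw}(i)=\pi_{vw}(j)\big)\le1/J,\tag{3}$$
because a given position at which $i$ and $j$ differ must be the replaced one. Let $V$ be the new left vertex set.

**Step 2: decoding.** For $b=(b_v)_{v\in V}$ with $b_v\in\mathbb R^K$, let $\pi_{vw}b_v$ be the vector of sums of $b_v$ over the fibres of $\pi_{vw}$. Set
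$$\bar b_w=\mathbb E_{v\sim w}\,\pi_{vw}b_v,\qquad \mathcal E(b)=\mathbb E_{(v,w)}|\pi_{vw}b_v-\bar b_w|^2.$$
We claim that in the no case, $\mathbb E_v|b_v|^2\le1$ implies
$$\mathbb E_v|b_v|_\infty\le\sqrt{2\zeta}+2t/\sqrt J+\sqrt{\mathcal E(b)}.\tag{4}$$

Let $i_v$ index an entry of $b_v$ of largest absolute value. On an edge with map $\pi$,
$$|b_v|_\infty\le|\bar b_w(\pi i_v)|+|\pi b_v-\bar b_w|+\Big|\sum_{j\ne i_v,\ \pi j=\pi i_v}b_v(j)\Big|.$$
The second term has mean at most $\sqrt{\mathcal E(b)}$. By Cauchy–Schwarz and (3), the third has mean square at most $t/J$.

For the first term, write $b=b'+b''$, where $b'_v$ keeps the entries of absolute value greater than $|b_v|/\sqrt J$. Then $\mathbb E_w|\bar b''_w|_\infty\le t/\sqrt J$. The vector $b_v'$ has at most $J$ non-zero entries, so (3) gives
$$\mathbb E_{w\sim v}|\pi_{vw}b'_v|^2\le|b'_v|^2+|b'_v|_1^2/J\le2|b_v|^2.$$
Hence $\mathbb E_w|\bar b'_w|^2\le2$.

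Give $v$ the label $i_v$, and give $w$ the label $j$ with probability $\bar b'_w(j)^2/|\bar b'_w|^2$. If $\bar b'_w=0$, label $w$ arbitrarily and read this ratio as zero. The no case gives
$$\mathbb E\big[\bar b'_w(\pi i_v)^2/|\bar b'_w|^2\big]\le\zeta.$$
By Cauchy–Schwarz, $\mathbb E|\bar b'_w(\pi i_v)|\le\sqrt{2\zeta}$. Adding the four contributions proves (4).

**Step 3: the test of [BRS].** Take pairwise anticommuting real symmetric matrices $C_1,\dots,C_K$ of size $2^K$ with $C_j^2=I$. For $b\in\mathbb R^K$ and $z\in\{1,\mathrm i\}^K$, put
$$Z=\sum_jz_jb_jC_j,\qquad s=\sum_jz_j^2b_j^2.$$
Then $Z^2=sI$ and $Z^*Z+ZZ^*=2|b|^2I$. Thus $Z^*Z$ and $ZZ^*$ commute and have product $|s|^2I$. The sum of their square roots is therefore $(2|b|^2+2|s|)^{1/2}I$. Taking traces, the mean singular value of $Z$ is $((|b|^2+|s|)/2)^{1/2}$.

Let $f(b)$ be the direct sum of these matrices over $z$, viewed as a real matrix of size $D=2\cdot4^K$. The map $f$ is linear and sends each standard basis vector to an orthogonal matrix. Since $\mathbb E_z|s|\le(\sum_jb_j^4)^{1/2}\le|b||b|_\infty$, Jensen's inequality yields
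$$\|f(b)\|_1/D\le(|b|+|b|_\infty)/\sqrt2.\tag{5}$$

**Step 4: the local filter.** We have $0\le\mathcal E(b)\le t\,\mathbb E_v|b_v|^2$. Hence $\mathcal E(b)=t\,b^\top Qb/|V|$ for a symmetric matrix $0\preceq Q\preceq I$, which couples only vertices with a common neighbour. Let $N=K|V|$, and define the family $F$ by
$$\sum_ka_kF_k=\frac1{D|V|}\bigoplus_{v\in V}f(b_v),\qquad b=\sqrt{|V|}\,(I-Q)^Ja.$$

The entries of $F_k$ are at most $K/(D\sqrt{|V|})\le N^{-1/2}$ in absolute value. The degrees are bounded, so each $F_k$ meets boundedly many diagonal blocks, and each block meets boundedly many $F_k$. The family is therefore $\ell$-sparse, with $\ell$ depending only on $t$ and $J$.

In the yes case, take $a=(e_{l_v})_{v\in V}/\sqrt{|V|}$ for a satisfying labelling $l$. Then $Qa=0$, so $b_v=e_{l_v}$ and $\operatorname{val}(F)\ge1$.

In the no case, let $|a|\le1$. Then $\mathbb E_v|b_v|^2\le1$ and
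$$\mathcal E(b)\le t\max_{0\le\lambda\le1}\lambda(1-\lambda)^{2J}\le t/J.$$
By (4) and (5), $\operatorname{val}(F)\le(1+\sqrt{2\zeta}+3t/\sqrt J)/\sqrt2$. Choose $\zeta$ small and then $J$ large. ∎

### 3.3. Realisation by a reservoir

The map $\omega\mapsto X_\omega$ cannot be prescribed freely. It is generated by a single matrix $W$, and that matrix also determines the noise covariance $A$. We assign to each $F_k$ a short chain of oscillators with its own frequency. The left factors of $F_k$ are stored in the network. The right factors are stored in moments of the input, which are frequency-shifted versions of the partial signature of [BBNR].

**Proposition 3.3.** *For all $\ell$ and $\delta>0$ there is $C$ with the following property. From any $\ell$-sparse family $F$, one can compute in polynomial time a matrix $W$ with purely imaginary spectrum and polynomially bounded norm, and a path $x$, such that*
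$$\|x\|_{L^2}\le C,\qquad\sup_{|s|\le1}\|e^{W_0s}\|\le C,\qquad|\mu(W,x)-\operatorname{val}(F)|\le\delta.$$
*In particular, $\lambda_{\min}(A)\ge C^{-2}$.*

*Proof.* Write $F_k=\sum_{j=1}^\ell p_{kj}q_{kj}^\top$, with one term for each non-zero entry. Here $p_{kj}$ is a standard basis vector and $|q_{kj}|\le N^{-1/2}$. Unused terms have $p_{kj}=q_{kj}=0$, and we set $p_{k0}=0$. Fix a small rational $\eta\in(0,1)$, and put
$$\lambda_j=\eta^{2j^2},\qquad h=\frac1{\ell+1},\qquad\theta_k=\frac{2\pi k}h.$$

**The network.** On $\mathbb C^{\ell+1}$, with basis $e_0,\dots,e_\ell$, define $Se_i=(\lambda_{i+1}/\lambda_i)e_{i+1}$, where $e_i=0$ for $i>\ell$. Then
$$\|S\|=\eta^2,\qquad\lambda_j^{-1}S^je_i=\eta^{4ij}e_{i+j}.\tag{6}$$
For $z=(z_1,\dots,z_N)\in(\mathbb C^{\ell+1})^N$, set
$$(\Omega z)_k=(\mathrm i\theta_k+S)z_k,\qquad Pz=\eta^{-1}\sum_{k,i}(\operatorname{Im}z_{ki})\,p_{ki}\in\mathbb R^r.$$
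Each basis vector occurs at most $\ell$ times among the $p_{ki}$, so $\|P\|\le\sqrt\ell/\eta$.

The state space is $(\mathbb C^{\ell+1})^N\oplus\mathbb R^r$, regarded as a real Euclidean space. Define $W^\top(z,w)=(\Omega z,P\Omega z)$. Its eigenvalues are $0$ and $\pm\mathrm i\theta_k$. For $\omega=(z,w)$,
$$e^{W_0^\top s}\omega=e^{-s}\big(z(s),\ w-Pz+Pz(s)\big),\qquad z_k(s)=e^{\mathrm i\theta_ks}\sum_{i=0}^\ell\frac{s^i}{i!}S^iz_k.\tag{7}$$
For $|s|\le1$ we have $e^{-\eta^2}|z|\le|z(s)|\le e^{\eta^2}|z|$. This bounds $\|e^{W_0s}\|$ in terms of $\ell$ and $\eta$.

**The path.** Define $\phi_0,\dots,\phi_\ell$ on $[0,1)$ by the Vandermonde systems
$$h\sum_{l=0}^\ell\frac{(s+lh)^i}{i!}\,\phi_j(s+lh)=\mathbf 1_{i=j}\qquad(0\le s<h,\quad 0\le i,j\le\ell).$$
Their determinant is non-zero and independent of $s$. So the $\phi_j$ are piecewise polynomials that depend only on $\ell$.

Split $[0,1]$ into intervals of length $h$ and use the $h$-periodicity of the oscillating factors. For $0\le k'\le N$ and $1\le k\le N$, this gives
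$$\int_0^1\frac{s^i}{i!}e^{\mathrm i\theta_{k'}s}\cdot2\sin(\theta_ks)\phi_j(s)\,\mathrm ds=\mathrm i\,\mathbf 1_{i=j}\mathbf 1_{k=k'}.\tag{8}$$
With $c_2=(\int_0^1e^{-2s}\mathrm ds)^{1/2}$, let
$$x(1-s)=c_2\,\eta\,e^s\sum_{j=1}^\ell\frac{\phi_j(s)}{\lambda_j}\sum_{k=1}^N2\sin(\theta_ks)\,q_{kj}.$$
The sines vanish at all multiples of $h$. Hence $x$ is continuous on $[0,1]$, with a polynomially bounded Lipschitz constant. By orthogonality, each inner sum has squared $L^2$ norm $2\sum_k|q_{kj}|^2\le2$. Thus $\|x\|_{L^2}$ is bounded in terms of $\ell$ and $\eta$.

**The signal.** Let $\xi_{kj}$ be the vector equal to $\mathrm i\lambda_j^{-1}S^jz_k$ in block $k$ and zero in the other blocks. By (8) with $k'=0$, the constant $w-Pz$ in (7) contributes nothing to $X_\omega$. The remaining terms give
$$\frac{X_\omega}{c_2}=\sum_{k=1}^N\sum_{j=1}^\ell\begin{pmatrix}\eta\,\xi_{kj}\\ \eta P\xi_{kj}\end{pmatrix}q_{kj}^\top.$$
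By (6), $|\xi_{kj}|\le|z_k|$ and
$$\eta P\xi_{kj}=\sum_{i=0}^{\ell-j}\eta^{4ij}(\operatorname{Re}z_{ki})\,p_{k,i+j}.$$
The term $i=0$ equals $a_kp_{kj}$, where $a_k=\operatorname{Re}z_{k0}$. The other terms have total norm at most $\ell\eta^4|z_k|$. Since $\sum_{k,j}|z_k||q_{kj}|\le\ell|z|$, we obtain
$$\left\|\frac{X_\omega}{c_2}-\begin{pmatrix}0\\ \sum_ka_kF_k\end{pmatrix}\right\|_1\le2\ell^2\eta\,|z|.\tag{9}$$

**The noise.** The first component of (7) gives $\sqrt{\omega^\top A\omega}\ge c_2e^{-\eta^2}|z|$. With (9) and $|a|\le|z|$, this yields
$$\mu(W,x)\le e^{\eta^2}\big(\operatorname{val}(F)+2\ell^2\eta\big).$$

Conversely, let the unit vector $a$ attain $\operatorname{val}(F)$, and take $z_k=a_ke_0$ and $w=0$. The map $P$ ignores the coordinates $z_{k0}$. The remaining coordinates of $z(s)$ have norm at most $e^{\eta^2}-1\le2\eta^2$. Hence $Pz=0$ and $|Pz(s)|\le2\sqrt\ell\,\eta$, so
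$$\mu(W,x)\ge\frac{\operatorname{val}(F)-2\ell^2\eta}{e^{\eta^2}+2\sqrt\ell\,\eta}.$$
As $\operatorname{val}(F)\le\ell$, a choice of $\eta$ depending only on $\ell$ and $\delta$ puts both bounds within $\delta/2$ of $\operatorname{val}(F)$.

**Discretisation.** The bound on $e^{W_0s}$ at negative times gives $|e^{W_0^\top s}\omega|\ge|\omega|/C$ on $[0,1]$, and hence $\lambda_{\min}(A)\ge C^{-2}$. By Duhamel's formula, small perturbations of $W$ in spectral norm and of $x$ in $L^2$ change $\mu$ by at most a constant times their size. We may therefore round the $\theta_k$ in $W$ to rationals, and interpolate $x$ linearly at polynomially many rational nodes, at a further cost of $\delta/2$ and an increase of $C$. ∎

### 3.4. The lower bounds

**Theorem 3.4.** *For all $\rho>1/\sqrt2$ and $\mu_0>0$ there is $\gamma$ such that the following two cases are NP-hard to distinguish:*

- *$\mathrm{opt}(1,1)\le\Phi(-\mu_0)$;*
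- *$\mathrm{opt}(\Theta,\Lambda)\ge\Phi(-\rho\Lambda\mu_0)$ for all $\Theta$ and $\Lambda$.*

*The instances have the form described in Theorem 2.2(2), and are $\gamma$-bounded for $\Theta=\Lambda=1$.*

*Proof.* By Propositions 3.2 and 3.3, it is NP-hard to distinguish $\mu\ge1-\delta$ from $\mu\le1/\sqrt2+2\delta$. Choose $\delta$ with $(1/\sqrt2+2\delta)/(1-\delta)<\rho$. Multiplying $x$ by a suitable rational constant turns the two cases into $\mu\ge\mu_0$ and $\mu\le\rho\mu_0$. Now apply Lemma 3.1. The bounds in Proposition 3.3 give (1) with a constant $\gamma$. ∎

*Proof of Theorem 2.2(2).* For the first guarantee, choose $\rho\in(1/\sqrt2,1/\kappa)$, $\mu_0=1$ and $0<\varepsilon<\Phi(-\rho\kappa)-\Phi(-1)$.

For the second, choose $\rho$ with $1/2<\rho^2<c$. Since $\log\Phi(-s)\sim-s^2/2$ as $s\to\infty$, there are $\mu_0$ and $\varepsilon>0$ with
$$C_0\Phi(-\mu_0)^c+\varepsilon<\Phi(-\rho\mu_0).$$

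In either case, run the learner on the instances of Theorem 3.4 with $\Theta=\Lambda=1$, and evaluate the risk of its output. On a yes instance, with probability at least $3/4$, this risk is lower by a fixed amount than that of any admissible hypothesis on a no instance. This gives NP = RP. ∎

## 4. A matching learner

### 4.1. Two inequalities for random signs

Let $\epsilon_j$ be independent uniform signs, and let $\epsilon^{(j)}$ be $\epsilon$ with its $j$th sign reversed. For a function $f$ with values in a Euclidean space, expansion in the Walsh basis gives
$$\mathbb E|f-\mathbb Ef|^2\le\frac14\sum_j\mathbb E|f(\epsilon)-f(\epsilon^{(j)})|^2.\tag{10}$$
If $f$ is even, it has no terms of degree one, and $1/4$ can be replaced by $1/8$.

The first lemma is a form of the noncommutative Khintchine inequality [LP]. Haagerup and Musat [HM] obtain the constant $\sqrt2$ for complex Gaussians and $\sqrt3$ for signs. We need $\sqrt2$ for signs, so we include a proof. The lemma is only a tool here, and we claim no priority for it. The use of (10) for even functions comes from the scalar proof of Latała and Oleszkiewicz [LO].

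**Lemma 4.1.** *Let $X_j,Y_j$ be finitely many real matrices of the same size, with $\sum_jY_j^\top Y_j\preceq I$ and $\sum_jY_jY_j^\top\preceq I$. Then*
$$\sum_j\langle X_j,Y_j\rangle\le\sqrt2\;\mathbb E\Big\|\sum_j\epsilon_jX_j\Big\|_1.$$

*Proof.* Replacing every matrix $X$ by $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ doubles both sides. So assume that all matrices are symmetric and that $\sum_jY_j^2\preceq I$. In this proof, $|Z|$ denotes $(Z^2)^{1/2}$.

Fix $\eta>0$. For $S\succeq0$, put $S_\eta=S+\eta I$. Let $Z_j$ be the unique solution of
$$S_\eta Z_j+Z_jS_\eta=2X_j,$$
and let $Z=\sum_j\epsilon_jZ_j$. Each $Z_j$ is symmetric, depends continuously on $S$, and satisfies $\|Z_j\|_F\le\|X_j\|_F/\eta$. Thus $S\mapsto\mathbb E|Z|$ maps the positive semidefinite cone continuously into a bounded part of itself. By Brouwer's theorem we may choose $S=\mathbb E|Z|$.

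Testing against $\operatorname{sign}(Z)$ gives $\|\sum_j\epsilon_jX_j\|_1\ge\operatorname{tr}(S_\eta|Z|)$. Hence
$$\lambda:=\mathbb E\Big\|\sum_j\epsilon_jX_j\Big\|_1\ge\|S\|_F^2.$$
For symmetric matrices, $\operatorname{tr}ZZ'\le\operatorname{tr}|Z||Z'|$, and so $\||Z|-|Z'|\|_F\le\|Z-Z'\|_F$. Applying (10) to the even function $|Z|$ yields
$$\sum_j\|Z_j\|_F^2-\|S\|_F^2\le\frac12\sum_j\|Z_j\|_F^2.$$
Therefore $\sum_j\|Z_j\|_F^2\le2\lambda$. By Cauchy–Schwarz,
$$\sum_j\langle X_j,Y_j\rangle=\sum_j\langle Z_j,S_\eta Y_j\rangle\le\sqrt{2\lambda}\,\|S_\eta\|_F\le\sqrt{2\lambda}\,\big(\sqrt\lambda+\eta\|I\|_F\big).$$
Let $\eta\to0$. ∎

The second lemma is the standard variance bound for convex functions.

**Lemma 4.2.** *Let $\hat a=a_0+\sum_{j\ge1}\epsilon_ja_j$, where $\sum_{j\ge1}a_ja_j^\top\preceq\tau I$. If $\psi$ is a seminorm with $\psi\le C|\cdot|$, then $\operatorname{Var}\psi(\hat a)\le2C^2\tau$.*

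*Proof.* By symmetry, the right side of (10) equals $\frac12\sum_j\mathbb E(f(\epsilon)-f(\epsilon^{(j)}))_+^2$ for real $f$. Take $f=\psi(\hat a)$, and let $\xi$ be a subgradient of $\psi$ at $\hat a$. Then $|\xi|\le C$, and the $j$th positive part is at most $2|\langle\xi,a_j\rangle|$. Sum the squares over $j$. ∎

### 4.2. Approximate minimisation of the empirical risk

Fix a sample $(x_i,v_i)_{i\le m}$. For $a\in\mathbb R^n$, define
$$L_ia=\Lambda\int_0^Te^{W_0^\top s}A^{-1/2}a\,x_i(T-s)^\top\mathrm ds,\qquad G=\Theta A^{-1/2}.$$
By (1), $\|L_ia\|_1+|Ga|\le\gamma|a|$. For $\kappa\in\{1,\sqrt2\}$, consider the compact convex set
$$\mathcal K_\kappa(a)=\big\{(\langle L_ia,U\rangle+\beta)_{i\le m}:\ \|U\|\le\kappa,\ |\beta|\le|Ga|\big\}.$$

The score vectors of $\mathcal H_{\Theta,\kappa\Lambda}$ on the sample form exactly $\bigcup_{|a|\le1}\mathcal K_\kappa(a)$. Indeed, a hypothesis gives
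$$a=\frac{A^{1/2}\omega}{\sqrt{\omega^\top A\omega}},\qquad U=\frac u\Lambda,\qquad\beta=\frac b{\sqrt{\omega^\top A\omega}}.$$
Conversely, for $0<|a|\le1$, take the unit vector $\omega\propto A^{-1/2}a$, with $u=\Lambda|a|U$ and $b=\beta\sqrt{\omega^\top A\omega}$. For $a=0$, take $u=0$ and $b=0$.

Writing $L_\theta=\sum_i\theta_iL_i$, the support function of $\mathcal K_\kappa(a)$ is
$$\psi_\kappa(a,\theta)=\kappa\|L_\theta a\|_1+\Big|\sum_i\theta_i\Big|\,|Ga|\le\sqrt2\,\gamma\,|a|\,|\theta|_1.\tag{11}$$
It is a seminorm in each argument. Once $a$ is known, finding $U$ and $\beta$ that best match a given score vector is a convex program. To find $a$, we use Lasserre's relaxation [La] and the conditioning and reweighting method of [BaRS, BKS].

**Proposition 4.3.** *Fix $m$, $\gamma$ and $\delta\in(0,1)$. There is a randomised polynomial-time algorithm that, with probability at least $0.9$, returns $H\in\mathcal H_{\Theta,\sqrt2\Lambda}$ with*
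$$\widehat{\mathcal R}(H)\le\min_{\mathcal H_{\Theta,\Lambda}}\widehat{\mathcal R}+6\gamma\delta.$$

*Proof.* Let $(a^*,U^*,\beta^*)$ represent a minimiser. Let $\tau>0$ be a small constant, depending only on $m$, $\gamma$ and $\delta$.

**Step 1: guessing the scores.** Try all $(s,\beta)$ in $(\delta\mathbb Z\cap[-2\gamma,2\gamma])^{m+1}$, and return the resulting hypothesis of least empirical risk. We analyse a guess with
$$|s_i-\langle L_ia^*,U^*\rangle|\le\delta/2,\qquad|\beta-\beta^*|\le\delta,\qquad|\beta|\le|\beta^*|.$$
Let $g=1-|a|^2$, and let $M(a,U)$ be block diagonal with blocks
$$1,\qquad I-U^\top U,\qquad I-UU^\top,\qquad\delta\pm(\langle L_ia,U\rangle-s_i)\ \ (i\le m),\qquad|Ga|^2-\beta^2+\delta^2.$$
Then $g\ge0$ and $M\succeq0$ at $(a^*,U^*)$.

A *pseudo-expectation of order $d$* is a linear functional $\tilde{\mathbb E}$ on polynomials in $(a,U)$ of degree at most $2d+2$, such that $\tilde{\mathbb E}1=1$ and, for vectors $p$ of polynomials,
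$$\tilde{\mathbb E}[p^\top Mp]\ge0\quad(\deg p\le d),\qquad\tilde{\mathbb E}[g\,p^\top Mp]\ge0\quad(\deg p\le d-1).$$
Find one of order $d=\lceil\tau^{-2}\rceil+1$, with all moments in $[-1,1]$. This is a semidefinite program of polynomial size.

For our guess, the constraints $g\ge0$ and $M\succeq0$ hold on a ball of constant radius around a slightly shrunk copy of $(a^*,U^*)$. The convex hull of the point evaluations on this ball is feasible and has inverse-polynomial inradius. The ellipsoid method therefore finds a solution in polynomial time. Guesses for which it fails are discarded.

**Step 2: reducing the covariance.** Let $\bar a=\tilde{\mathbb E}a$. Suppose that $\tilde{\mathbb E}(a-\bar a)(a-\bar a)^\top$ has a unit eigenvector $\phi$ with eigenvalue $\lambda>\tau$. Put $\alpha=\langle\phi,\bar a\rangle$, so that $\alpha^2+\lambda\le\tilde{\mathbb E}|a|^2\le1$. Define
$$\tilde{\mathbb E}_\pm f=\frac{\tilde{\mathbb E}[(1\pm\langle\phi,a\rangle)f]}{1\pm\alpha}.$$
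Since $1\pm\langle\phi,a\rangle=\frac12(|a\pm\phi|^2+g)$, both functionals are pseudo-expectations of order $d-1$. To see this, absorb the squares, including $g^2$, into $p$.

Their means are $\bar a_\pm=\bar a\pm\lambda\phi/(1\pm\alpha)$, and
$$\frac{1+\alpha}2|\bar a_+|^2+\frac{1-\alpha}2|\bar a_-|^2=|\bar a|^2+\frac{\lambda^2}{1-\alpha^2}.$$
So one choice of sign raises $|\bar a|^2$ by more than $\tau^2$. Make that choice and repeat. We have $|\bar a|^2\le1$ at every positive order, so the process stops in fewer than $\lceil\tau^{-2}\rceil$ steps. We are left with a pseudo-expectation of order at least one under which $a$ has covariance at most $\tau I$.

**Step 3: rounding.** Write this covariance as $\sum_{j\ge1}\lambda_j\phi_j\phi_j^\top$, with orthonormal $\phi_j$ and $\lambda_j>0$. Draw
$$\hat a=a_0+\sum_{j\ge1}\epsilon_ja_j,\qquad a_0=\bar a,\quad a_j=\sqrt{\lambda_j}\,\phi_j.$$
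Then $\mathbb E\hat a\hat a^\top=\tilde{\mathbb E}aa^\top$.

For the analysis, let $\xi_0=1$, $\xi_j=\langle\phi_j,a-\bar a\rangle/\sqrt{\lambda_j}$ and $Y_j=\tilde{\mathbb E}[\xi_jU]$. The form $\tilde{\mathbb E}[ff']$ is positive semidefinite on affine functions, and the $\xi_j$ are orthonormal for it. Bessel's inequality gives
$$\sum_{j\ge0}Y_j^\top Y_j\preceq\tilde{\mathbb E}U^\top U\preceq I,\qquad\sum_{j\ge0}Y_jY_j^\top\preceq\tilde{\mathbb E}UU^\top\preceq I.$$
Every coordinate of $a-\sum_{j\ge0}\xi_ja_j$ is null for this form. Hence, for $|\theta|_1\le1$,
$$\sum_{j\ge0}\langle L_\theta a_j,Y_j\rangle=\tilde{\mathbb E}\langle L_\theta a,U\rangle\ge\langle\theta,s\rangle-\delta.\tag{12}$$

Giving $a_0$ an independent random sign does not change the law of $\|L_\theta\hat a\|_1$. So Lemma 4.1 yields
$$\sqrt2\,\mathbb E\|L_\theta\hat a\|_1\ge\langle\theta,s\rangle-\delta.\tag{13}$$
Also $\mathbb E|G\hat a|^2\ge\beta^2-\delta^2$. Lemma 4.2 then gives $\mathbb E|G\hat a|\ge|\beta|-\delta-\gamma\sqrt{2\tau}$. Let $\sigma=(s_i+\beta)_{i\le m}$ and $\kappa=\sqrt2$. For small $\tau$, we conclude that
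$$\mathbb E\,\psi_\kappa(\hat a,\theta)\ge\langle\theta,\sigma\rangle-3\delta\qquad(|\theta|_1\le1).\tag{14}$$

**Step 4: matching all scores.** Take a $\delta$-net, for the $\ell_1$ norm, of the unit $\ell_1$ ball in $\mathbb R^m$, with at most $(3/\delta)^m$ points. We require that $|\hat a|\le1+\delta$, and that $\psi_\kappa(\hat a,\theta)\ge\langle\theta,\sigma\rangle-4\delta$ at every point of the net. By (11), (14), Lemma 4.2 and Chebyshev's inequality, this fails with probability at most
$$\big((3/\delta)^m+1\big)\,4\gamma^2\tau/\delta^2.$$
Choose $\tau$ to make this at most $0.1$.

Set $a'=\hat a/(1+\delta)$, so that $|a'|\le1$. By (11), this rescaling costs at most $2\gamma\delta$. Since $|\sigma|_\infty\le4\gamma$, passing from the net to the whole ball costs at most $6\gamma\delta$. By convex duality,
$$\operatorname{dist}_\infty\big(\sigma,\mathcal K_\kappa(a')\big)=\max_{|\theta|_1\le1}\big(\langle\theta,\sigma\rangle-\psi_\kappa(a',\theta)\big)\le12\gamma\delta.$$
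Find a nearest point by convex programming. The scores of the corresponding hypothesis are all within $14\gamma\delta$ of those of the minimiser. As $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz, the claim follows. ∎

### 4.3. The upper bounds

*Proof of Theorem 2.2(1).* Apply (2) to $\mathcal H_{\Theta,\sqrt2\Lambda}$, which satisfies (1) with $\sqrt2\gamma$. With $m=O(\gamma^2/\varepsilon^2)$ examples, all risks are estimated within $\varepsilon/4$ with probability at least $0.9$. Proposition 4.3 with $\delta=\varepsilon/(20\gamma)$ now gives the first guarantee, with probability at least $0.8$.

For the second, run this learner with accuracy $\varepsilon^2$ and obtain $H=H_{u,\omega,b}$. Return
$$H'=H_{u/\sqrt2,\ \omega,\ b/\sqrt2}\in\mathcal H_{\Theta,\Lambda},$$
whose scores are $s_H/\sqrt2$. For independent standard Gaussians $g_1,g_2$ and any real $s$,
$$\Phi(s/\sqrt2)^2=\mathbb P\big(g_1,g_2\le s/\sqrt2\big)\le\mathbb P\big((g_1+g_2)/\sqrt2\le s\big)=\Phi(s).$$
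Jensen's inequality gives $\mathcal R(H')\le\sqrt{\mathcal R(H)}\le\sqrt{\mathrm{opt}}+\varepsilon$. ∎

### 4.4. Networks that retain a short partial signature

*Proof of Theorem 2.2(3).* The factor $\sqrt2$ was needed only in (13). We remove it first when $r$ is bounded.

Let $X=L_\theta\hat a$. For $w\in\mathbb R^r$, the variable $Z=|Xw|$ has second moment at most $\gamma^2|w|^2$. By Lemma 4.2, its variance is at most $2\gamma^2\tau|w|^2$. With an independent copy $Z'$, Cauchy–Schwarz gives
$$\mathbb E|Z^2-\mathbb EZ^2|\le\mathbb E|(Z-Z')(Z+Z')|\le4\gamma^2\sqrt\tau\,|w|^2.$$
By polarisation, each entry of $X^\top X$ has mean absolute deviation at most $4\gamma^2\sqrt\tau$. Thus $\mathbb E\|X^\top X-\mathbb EX^\top X\|\le4r^2\gamma^2\sqrt\tau$. Weyl's eigenvalue inequality then yields
$$\mathbb E\|X\|_1\ge\operatorname{tr}\big(\mathbb EX^\top X\big)^{1/2}-2\gamma r^2\tau^{1/4}.$$

The trace on the right is the trace norm of the matrices $L_\theta a_j$ stacked vertically. The stacked $Y_j$ form a contraction, so this trace is at least the left side of (12). For small enough $\tau$, (14) therefore holds with $\kappa=1$, and Proposition 4.3 returns a hypothesis in $\mathcal H_{\Theta,\Lambda}$.

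Now let $\|W_0\|T\le\Gamma$, with $r$ arbitrary. Let $\Pi$ be the orthogonal projection of $\mathbb R^r$ onto the span of the partial signature terms
$$\int_0^T\frac{s^k}{k!}\,x_i(T-s)\,\mathrm ds\qquad(i\le m,\quad 0\le k\le N).$$
These terms vanish for the paths $x_i-\Pi x_i$. Expanding the exponential, as in [BBNR, Lemma 4.7], gives
$$|\nu_{x_i-\Pi x_i,\,u}|\le\Lambda R\sqrt T\,e^\Gamma\,\frac{\Gamma^{N+1}}{(N+1)!}\qquad(\|u\|\le\Lambda).$$

Since $\|e^{W_0s}\|\ge e^{-\Gamma}$ on $[0,T]$, condition (1) shows that replacing $x_i$ by $\Pi x_i$ changes each score by at most $\gamma e^{2\Gamma}\Gamma^{N+1}/(N+1)!$. A constant $N$ makes this at most $\delta$. The projected paths lie in a space of constant dimension, at most $m(N+1)$, so the first case applies to them. The excess empirical risk grows by at most $\delta$, and the argument of Section 4.3 completes the proof. ∎

**Remark 4.4.** A Gaussian matrix with centred independent entries of variance $O(1/n)$ has bounded norm with high probability. Part (3) thus supports the observation of [BBNR] that their random reservoirs can be trained on a fixed horizon, while part (2) shows that it fails for general stable reservoirs. Our algorithms serve to locate the threshold. The degree of their running time grows rapidly with $\gamma/\varepsilon$, and we do not propose them for practical use.
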